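# Approximation Thresholds for Disjoint and Labelled Dense Components, via Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kannan–Vinay density of a directed graph is the maximum of $|E(S,T)|/\sqrt{|S||T|}$. Charikar showed how to compute it exactly and asked what happens when $S$ and $T$ must be disjoint. We prove that the disjoint problem is NP-hard and characterize its best approximation ratio. Let $\alpha'$ be the integrality gap of a semidefinite relaxation. For every $\epsilon>0$, we find a disjoint pair within a factor $\alpha'-\epsilon$ of optimal in polynomial time. If Unique Games is NP-hard (Khot's conjecture, proved in a 2026 preprint), then finding a pair within $\alpha'+\epsilon$ in polynomial time implies P = NP. We do not evaluate $\alpha'$, but show that it lies strictly between $1/2$ and the Goemans–Williamson constant. The same characterization holds for every problem that selects and labels vertices so as to maximize nonnegative pairwise payoffs, from a fixed finite family, per selected vertex.

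## 1 Introduction

Finding a subgraph of maximum average degree is a basic task in graph mining; see the survey [14]. Kannan and Vinay [10] proposed a directed version, in which a set $S$ of hubs points to a set $T$ of authorities. Charikar [3] solved both versions by linear programming. Later work gave flow algorithms for the directed problem [13] and a linear time approximation scheme for the undirected one [7].

The directed algorithms allow a vertex to be both a hub and an authority. Charikar asked for the complexity of the problem when each vertex must choose one role. He observed that this costs only a constant factor, and splitting $S\cap T$ at random gives ratio $1/2$. We know of no earlier improvement on this ratio, and of no earlier hardness result.

The question is one of a family in which we select a subgraph and also label its vertices. When all vertices must be labelled, the best ratio is understood. Raghavendra [18] showed that it is the gap of a semidefinite program under the Unique Games Conjecture, and Raghavendra and Steurer [19] gave a matching rounding algorithm.

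These theorems do not apply to densities. Their errors are additive, whereas the densest component may be a vanishing part of the graph. Known hardness results for such objectives use other assumptions. Bhaskara, Charikar, Manokaran and Vijayaraghavan [1], whose work on ratio quadratic programs is the closest to ours, use random $k$-AND or a ratio version of Unique Games. Ghoshal and Lee [5] treat cardinality constraints under the Small-Set Expansion Hypothesis [20]. We obtain matching bounds from ordinary Unique Games.

### 1.1 Definitions and Notation

Graphs have no loops. We write $E(S,T)$ for the set of edges from $S$ to $T$.

**Definition 1.** *The disjoint density of a directed graph $G$ is*
$$d'(G)=\max_{S\cap T=\emptyset}\frac{|E(S,T)|}{\sqrt{|S||T|}}.$$

Let $\Sigma$ be a set of $q$ labels and let $\Sigma_0=\Sigma\cup\{0\}$, where $0$ means "not selected". A *table* is a rational-valued function $P:\Sigma_0^2\to[0,1]$ that vanishes if either argument is $0$. Fix a nonempty finite set $\Gamma$ of nonzero tables.

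**Definition 2.** *Let each edge $e=ij$ of a directed multigraph $G$ carry a table $P_e\in\Gamma$. The labelled density of $G$ is*
$$f_\Gamma(G)=\max_{\ell:V\to\Sigma_0}\frac{\sum_{e=ij}P_e(\ell_i,\ell_j)}{|\{i:\ell_i\ne0\}|}.$$

With one label and payoff 1, this is the densest subgraph problem. With $q$ labels and payoff 1 for unequal labels, it asks for the densest $q$-colourable subgraph, not necessarily induced.

We treat both definitions together. A *weighted instance* $H$ has vertex weights $\mu_i>0$ and edge weights $w_e\ge0$. A *fractional labelling* $x$ assigns to each vertex a point of $\Delta=\{z\in\mathbb R_{\ge0}^\Sigma:\sum_az_a\le1\}$. Its payoff and masses are
$$W(x)=\sum_{e=ij}w_e\sum_{a,b\in\Sigma}P_e(a,b)\,x_{ia}x_{jb},\qquad m_a(x)=\sum_i\mu_ix_{ia}.$$
Its *size* $N$ depends on the problem.

- For $f_\Gamma$, the size is $N=\sum_am_a$.
- For $d'$, take $\Sigma=\{1,2\}$ and one table, which pays 1 on $(1,2)$ and 0 elsewhere. The size is $N=\sqrt{m_1m_2}$.

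In both cases $N$ is a monotone, concave, homogeneous function of the masses, and
$$\sqrt{m_am_b}\le N\quad\text{whenever some table is positive at }(a,b).\tag{1}$$
The *density* of $x$ is $W(x)/N(x)$, with $0/0=0$. We write $\mathrm{opt}(H)$ for the largest density of an integral labelling. Inputs to algorithms have unit weights. An algorithm has *ratio* $\rho$ if it outputs a labelling of density at least $\rho\cdot\mathrm{opt}$. An input is *simple* if any two vertices are joined by at most one edge.

A *unique game* is a multigraph with a permutation $\pi_{uv}=\pi_{vu}^{-1}$ of $[R]$ on each edge. An assignment $k$ satisfies $uv$ if $k(v)=\pi_{uv}(k(u))$. The *value* of the game is the largest fraction of edges that can be satisfied.

**Statement UG.** *For all $\zeta,\beta>0$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1-\zeta$ from those of value at most $\beta$.*

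This is Khot's conjecture [11], and a proof appears in the preprint [17]. We list it as a hypothesis wherever it is used.

Section 2 shows that $d'(G)$ is NP-hard to compute. Section 3 defines a relaxation and its gap $\alpha$, written $\alpha'$ for $d'$ and $\alpha_\Gamma$ for $f_\Gamma$. Sections 4 and 5 achieve ratio $\alpha-\epsilon$. Section 6 rules out ratio $\alpha+\epsilon$, assuming UG and P $\ne$ NP. That bound concerns finding a labelling, rather than only estimating the optimum. Section 7 proves $1/2<\alpha'<\alpha_{GW}$, where $\alpha_{GW}=0.878\ldots$ is the Max-Cut ratio of [6]. Only Section 6 uses UG.

## 2 Hardness of Computing $d'(G)$

We begin with two lemmas that hold for both problems.

**Lemma 1.** *Every fractional labelling satisfies $W(x)\le\mathrm{opt}(H)\,N(x)$.*

*Proof.* Draw a labelling $\ell$ from $x$, independently at each vertex. There are no loops, so $\mathbb E\,W(\ell)=W(x)$. By concavity, $\mathbb E\,N(\ell)\le N(x)$. ∎

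**Lemma 2.** *Let $H$ have rational weights. Suppose that its vertex weights are multiples of $1/\Lambda$, and that its total vertex weight and total edge weight are at most $\Lambda$. In time polynomial in the input length, $\Lambda$ and $1/\gamma$, we can construct a simple unweighted instance $G$ and a number $\kappa>0$ such that:*

1. $\mathrm{opt}(G)\ge\kappa(\mathrm{opt}(H)-\gamma)$;
2. *any labelling of $G$ of density $\kappa v$ yields, in polynomial time, a fractional labelling of $H$ of density at least $v-\gamma$.*

*Proof.* Multiply the vertex weights by $\Lambda$ and divide the edge weights by $\Lambda$. This divides densities by $\Lambda^2$. Split each vertex into copies of weight 1, and spread each edge evenly over the pairs of copies of its ends. Averaging a fractional labelling over the copies preserves its payoff and masses. Let $M$ be the resulting number of edges.

Take a prime $r$ and replace each vertex by a cloud $\mathbb F_r^2$. For the edges $e$ joining a given pair of vertices, choose disjoint sets $I_e\subseteq\mathbb F_r$ of size $\lfloor rw_e\rfloor$. For $e=ij$, put an edge with table $P_e$ from $(a,b)$ in cloud $i$ to $(a',b')$ in cloud $j$ whenever $aa'+b+b'\in I_e$. This instance is simple.

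Expand the indicator of $I_e$ in characters of $\mathbb F_r$. The trivial character contributes the constant matrix with entries $|I_e|/r$. A nontrivial character $\chi$ contributes $(\chi(aa'))\otimes(\chi(b+b'))$, which has norm $r^{3/2}$, with a coefficient of modulus at most 1. Distinct characters give orthogonal row spaces and orthogonal column spaces. So for subsets $A,B$ of the two clouds, the number of these edges from $A$ to $B$ is
$$w_e|A||B|\pm2r^{3/2}\sqrt{|A||B|}.$$

Given a labelling $\ell$ of $G$, let $x$ be its average over each cloud. Then $N(\ell)=r^2N(x)$, and (1) gives
$$|W(\ell)-r^4W(x)|\le2q^2Mr^{3/2}N(\ell).$$
Every labelling of $H$ arises as such an average. Take $\kappa=r^2/\Lambda^2$ and $\sqrt r\ge2q^2M\Lambda^2/\gamma$. ∎

**Lemma 3.** *From a graph whose maximum cut contains a fraction $c$ of its edges, we can construct a weighted instance of $d'$ with optimum $1+c$.*

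*Proof.* Remove isolated vertices and take two disjoint copies of the graph, with $m$ edges in total. Put $\mu_i=\deg(i)/2m$. For each ordered pair $i\ne j$, put $w_{ij}=\mathbf 1[ij\in E]/2m+2\mu_i\mu_j$.

A disjoint pair has size $z\le1/2$ and payoff at most $\min(z,c/2)+2z^2$. For $z\le c/2$ its density is therefore at most $1+c$. For $c/2\le z\le1/2$ it is at most $c/(2z)+2z$, a convex function equal to $1+c$ at both endpoints. A maximum cut in one copy, with its sides exchanged in the other, attains $1+c$. ∎

Håstad [8] showed that it is NP-hard to distinguish $c\ge c_0$ from $c\le0.95c_0$, where necessarily $c_0\ge1/2$. Since $(1+0.95c_0)/(1+c_0)<0.984$, Lemmas 1–3 give the following.

**Theorem 1.** *It is NP-hard to estimate $d'(G)$ within a factor $0.99$, even for simple unweighted directed graphs.*

## 3 The Relaxation

Call a pair $(i,a)\in V\times\Sigma$ a *role*. The variable is a positive semidefinite matrix $X$ indexed by roles. The *mass* of a role is $y_{ia}=X_{ia,ia}$. We require
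$$X_{ia,ib}=0\qquad(a\ne b),\tag{2}$$
$$X_{ia,jb}\ge0,\qquad\sum_bX_{ia,jb}\le y_{ia}\qquad(i,j\text{ adjacent in either direction}).\tag{3}$$
These are the constraints of [18], made homogeneous as in [1, 3].

Define $W(X)$ and $N(X)$ by substituting $X_{ia,jb}$ for $x_{ia}x_{jb}$ in the payoff and $y_{ia}$ for $x_{ia}$ in the masses. Let $\mathrm{sdp}(H)=\sup_XW(X)/N(X)$. An integral labelling $x$ gives the feasible point $xx^{\mathsf T}$, so $\mathrm{sdp}(H)\ge\mathrm{opt}(H)$.

**Definition 3.** *The gap $\alpha$ of a problem is the infimum of $\mathrm{opt}(H)/\mathrm{sdp}(H)$ over its weighted instances with positive optimum.*

Let $Y$ have entries $2q$ on the diagonal, $0$ between distinct roles of one vertex, and $1$ elsewhere. Subtracting the all-ones matrix leaves diagonal blocks $2qI-J$, so $Y\succeq qI$. Also $Y$ satisfies (2), and it satisfies (3) strictly.

Both algorithms start from a feasible $X$ with
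$$W(X)\ge(1-\epsilon)\,\mathrm{opt}(G)\,N(X)>0.\tag{4}$$
For $f_\Gamma$, maximize $W$ subject to $N\le1$. For $d'$, maximize $W$ subject to $m_1\le n_1$ and $m_2\le n_2$, for all integers $1\le n_1,n_2\le|V|$. We treat arithmetic as exact. Numerical error is harmless, since $Y$ is strictly feasible and the next lemma needs only approximate inner products.

That lemma is the folding method of [19], adapted so that zero masses stay zero.

**Lemma 4.** *For every $\delta\in(0,1)$ there is a constant $C(\delta)$ with the following property. Given a feasible $X$ with all masses at most 1, we can list polynomially many foldings in polynomial time. A folding retains some vertices and edges, and maps the retained vertices to at most $C(\delta)$ classes by a map $\phi$. Every retained edge joins two distinct classes. Moreover:*

1. *each vertex and each edge is retained by at least a $1-\delta$ fraction of the foldings;*
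2. *each quotient graph has a feasible $X'$, positive definite on its roles of nonzero mass, such that on retained vertices and edges*
$$y_{ia}\le y'_{\phi(i)a}\le y_{ia}+\delta\,\mathbf 1[y_{ia}>0],\qquad X'_{\phi(i)a,\phi(j)b}\ge X_{ia,jb}.$$

*Proof.* Put $\gamma=\delta/10q$, and write $X$ as a Gram matrix. Project its vectors to $\mathbb R^k$ by a matrix with 4-wise independent entries $\pm1/\sqrt k$. Each inner product is preserved in expectation, with variance at most $2/k$. Also give the vertices pairwise independent colours from a set of constant size at least $2/\delta$. The sample space has polynomial size.

Retain a vertex if all inner products among its roles change by at most $\gamma$. Retain an edge if its ends are retained and differently coloured, and all inner products between their roles change by at most $\gamma$. For a large constant $k$, Chebyshev's inequality gives property 1.

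Round the retained vectors to a fixed $\gamma/4$-net of the ball of radius 2. The class of a vertex records its rounded vectors, its colour, and which of its masses are zero.

Let $\hat X$ be the Gram matrix of the rounded vectors, on the nonzero roles of the classes. It agrees with $X$ to within $2\gamma$ on retained vertices and edges. Let $Z$ consist of its entries between distinct roles of one class, so that $\|Z\|\le2q\gamma$. Define
$$X'=\hat X-Z+4\gamma Y$$
on the nonzero roles, and extend it by zero.

On the nonzero roles, $X'$ is positive definite and satisfies (2). Its entries on an edge exceed those of $X$ by between $2\gamma$ and $6\gamma$. Its masses exceed those of $X$ by between $6q\gamma$ and $10q\gamma$. This gives (3) and property 2. ∎

## 4 Approximation Algorithm for $d'(G)$

### 4.1 Intuition behind the algorithm

Folding makes an additive error, so it is useful only when the nonzero masses are comparable. We therefore cut the masses into windows on a logarithmic scale. The geometric mean in Definition 1 ensures that edges joining very different scales contribute little.

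Write $s_i=y_{i1}$ and $t_i=y_{i2}$. By (3), an edge $e=ij$ contributes at most $w_e\min(s_i,t_j)$ to $W(X)$. Its *spread* is $\max(s_i,t_j)/\min(s_i,t_j)$, and we ignore edges where the minimum is zero. The next lemma uses the threshold argument of [3].

**Lemma 5.** *Let $H$ be a weighted instance of $d'$, let $s,t$ be any nonnegative vectors, and let $N=\sqrt{\sum_i\mu_is_i\sum_j\mu_jt_j}$. Then*
$$\sum_{e=ij}w_e\min(s_i,t_j)\le2\,\mathrm{opt}(H)\,N.$$
*The edges of spread greater than $K$ contribute at most $4\,\mathrm{opt}(H)N/\sqrt K$ to this sum.*

*Proof.* For any sets $A,B$, apply Lemma 1 to $(\mathbf 1_A/2,\mathbf 1_B/2)$. It shows that the weight $w(A,B)$ of the edges from $A$ to $B$ is at most $2\,\mathrm{opt}(H)\sqrt{\mu(A)\mu(B)}$. Take $A=\{s\ge r\}$ and $B=\{t\ge r\}$, integrate over $r>0$, and use the Cauchy–Schwarz inequality. For the second claim, apply the first to $(s/K,t)$ and to $(s,t/K)$. ∎

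### 4.2 The algorithm

Let $M=\lceil1/\epsilon\rceil$. Given $K\ge2$ and a shift $\theta\in\{0,\dots,M-1\}$, put $L=K^M$. The *windows* are the intervals $(\rho/L,\rho]$ with $\rho=K^{\theta+hM}$ and $h\in\mathbb Z$. Two numbers within a factor $K$ lie in different windows for at most one shift.

Take $K=16/\epsilon^2$.

1. Compute $X$ satisfying (4).
2. For each shift and each nonempty window, set to zero the rows and columns of the roles whose masses are outside the window. Divide the result by $\rho$.
3. Apply Lemma 4 with $\delta=\epsilon/L$.
4. For each folding, try every labelling that is constant on the classes and $0$ elsewhere. Return the densest one found.

By Lemma 5, the edges of spread at most $K$ contribute at least $(1-2\epsilon)\mathrm{opt}(G)N(X)$. For some shift, a $1-\epsilon$ fraction of this comes from edges $ij$ with $s_i$ and $t_j$ in a common window. The matrices in Step 2 are feasible. Before rescaling, their sizes sum to at most $N(X)$, by the Cauchy–Schwarz inequality. Hence one of them has density at least $(1-3\epsilon)\mathrm{opt}(G)$.

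After rescaling, its nonzero masses exceed $1/L$, so folding multiplies each by at most $1+\epsilon$. Some folding retains a $1-\epsilon$ fraction of its payoff. Let $H$ be that quotient, with each class weighted by its cardinality. Then
$$\mathrm{opt}(H)\ge\alpha'\,\mathrm{sdp}(H)\ge(1-5\epsilon)\,\alpha'\,\mathrm{opt}(G).$$
A labelling of $H$ lifts to $G$ with the same size and at least the same payoff. Rescaling $\epsilon$ proves the following.

**Theorem 2.** *For every $\epsilon>0$, there is a deterministic polynomial time algorithm for $d'$ with ratio $\alpha'-\epsilon$.*

**Running Time.** Each shift has at most $2|V|$ nonempty windows, and each folding has a constant number of labellings. The constant is very large. The algorithm does not need to know $\alpha'$.

## 5 Approximation Algorithm for $f_\Gamma(G)$

### 5.1 Intuition behind the algorithm

Lemma 5 has no analogue here, because most of the payoff may join light vertices to much heavier ones. The heavy vertices are few, so we can afford to select them all. We give all of them the same label.

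This looks wasteful, since the relaxation may credit each edge with the label at its heavy end that suits it best. The next lemma shows that this loss is already part of $\alpha_\Gamma$. Its vectors are modelled on the unbalanced gap instance of [1].

**Lemma 6.** *Let $H$ be a weighted instance of $f_\Gamma$, and join an extra vertex $*$ of weight zero to it by weighted edges. Suppose that every labelling of the enlarged instance satisfies $W\le vN$. Let $X'$ be feasible for $H$ and positive definite on its nonzero roles. For an edge $e$ joining $*$ to $i(e)$, write the label of $*$ as the second argument of $P_e$, and put*
$$F=\sum_{e\ni*}w_e\sum_ay'_{i(e)a}\max_bP_e(a,b).$$
*Then $\alpha_\Gamma\,(W(X')+F)\le v\,N(X')$.*

*Proof.* Let $Q$ be the number of edges at $*$. If $Q=0$, the claim follows from Definition 3. Otherwise we build instances $H_D$ and let $D\to\infty$, with everything else fixed.

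Take a pool of $QD$ vertices, each of weight $D^{-4}$. Consider all partitions $\sigma$ of the pool into parts $\sigma_e$ of size $D$, indexed by the edges at $*$. For each $\sigma$, take a copy of $H$. In that copy, replace $e$ by $D$ edges of weight $w_e/D$ joining $i(e)$ to the vertices of $\sigma_e$. Divide all edge weights, and all vertex weights outside the pool, by the number of partitions.

*The integral optimum.* Fix a labelling of $H_D$, and let $\nu$ be the distribution on $\Sigma_0$ of the labels in the pool. Call a copy *typical* if the label distribution of each of its parts is within $\ell_1$-distance $D^{-1/3}$ of $\nu$. By Hoeffding's inequality for sampling without replacement, only an $\exp(-\Omega(D^{1/3}))$ fraction of the copies are atypical.

Apply the hypothesis with the label of $*$ drawn from $\nu$. It shows that a typical copy, together with its edges to the pool, earns at most $v+O(D^{-1/3})$ times its size. Here we use that a copy with no selected vertex earns nothing, while any other has unscaled size at least $\min_i\mu_i$.

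If no pool vertex is selected, all copies are typical. Otherwise the total size is at least $D^{-4}$, and the atypical copies earn $o(D^{-4})$. Thus $\mathrm{opt}(H_D)\le v+o(1)$.

*The relaxation.* Give the pool role $(k,b)$ the vector $D\mathbf e_{kb}$, where the $\mathbf e_{kb}$ are orthonormal. The pool then has size $O(1/D)$. Let $b(e,a)\in\Sigma$ maximize $P_e(a,\cdot)$, and define
$$z^\sigma_{ia}=\frac{y'_{ia}}D\sum_{e:\,i(e)=i}\ \sum_{k\in\sigma_e}\mathbf e_{k,b(e,a)}.$$
The Gram matrix $Z$ of these vectors does not depend on $\sigma$. It has entries $O(1/D)$ and vanishes on the zero roles. So for large $D$, the matrix $X'-Z$ is the Gram matrix of vectors $u_{ia}$, which we take orthogonal to the pool.

Give role $(i,a)$ of copy $\sigma$ the vector $u_{ia}+z^\sigma_{ia}$. Each copy has Gram matrix $X'$. For $k\in\sigma_e$, the inner product of $(i(e),a)$ with $(k,b)$ is $y'_{i(e)a}\mathbf 1[b=b(e,a)]$. For large $D$ this solution is feasible. Its payoff is $W(X')+F$ and its size is $N(X')+o(1)$. Now use $\alpha_\Gamma\,\mathrm{sdp}(H_D)\le\mathrm{opt}(H_D)$. ∎

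### 5.2 The algorithm

Let $X$ satisfy (4), put $y_i=\sum_ay_{ia}$, and discard the vertices with $y_i=0$. Windows and spreads now refer to the numbers $y_i$. Define constants by
$$K_1=2,\qquad L_k=K_k^M,\qquad C_k=C\big(\epsilon/(qL_k)\big),\qquad K_{k+1}=2L_kC_k/\epsilon.$$
For each $k\le M$, write $K,L,C,K'$ for $K_k,L_k,C_k,K_{k+1}$. For each shift and each nonempty window $(\rho/L,\rho]$, do the following.

1. Put $U_\rho=\{i:\rho/L<y_i\le\rho\}$ and $B_\rho=\{j:y_j>K'\rho/L\}$. These sets are disjoint.
2. Apply Lemma 4 to $X/\rho$ restricted to $U_\rho$, with $\delta=\epsilon/(qL)$.
3. For each folding, try every labelling that is constant on each class, constant on $B_\rho$, and $0$ elsewhere.

Return the densest labelling found, and let $v$ be its density.

For some $k$, the edges with spread in $(K,K']$ carry at most an $\epsilon$ fraction of $W(X)$. Let $W_\rho$ be the contribution of the edges inside $U_\rho$ or between $U_\rho$ and $B_\rho$. An edge of spread greater than $K'$ is counted in the window of its lighter end. Hence $\sum_\rho W_\rho\ge(1-\epsilon)^2W(X)$ for some shift. Summing a geometric series for each vertex gives
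$$\sum_\rho C\rho|B_\rho|\le C\sum_j\frac{2Ly_j}{K'}=\epsilon N(X).$$
So some window, after rescaling to $\rho=1$, satisfies
$$W_\rho\ge(1-4\epsilon)\,\mathrm{opt}(G)\,A>0,\qquad\text{where }A=\sum_{i\in U_\rho}y_i+C|B_\rho|.$$

Count an edge to $B_\rho$ as retained when its end in $U_\rho$ is retained. Choose a folding that retains at least $(1-\epsilon)W_\rho$. Contract $B_\rho$ to $*$, and give each class a weight equal to its cardinality plus $|B_\rho|$.

A labelling with positive payoff selects some class, and the extra weight of that class pays for all of $B_\rho$. Thus the hypothesis of Lemma 6 holds with our $v$.

By (3) and Lemma 4, we have $W(X')+F\ge(1-\epsilon)W_\rho$. Folding multiplies each $y_i\in(1/L,1]$ by at most $1+\epsilon$, and there are at most $C$ classes, so $N(X')\le(1+\epsilon)A$. Lemma 6 now gives $v\ge(1-6\epsilon)\alpha_\Gamma\,\mathrm{opt}(G)$.

**Theorem 3.** *For every fixed $\Gamma$ and $\epsilon>0$, there is a deterministic polynomial time algorithm for $f_\Gamma$ with ratio $\alpha_\Gamma-\epsilon$.*

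## 6 Matching Hardness

### 6.1 Intuition behind the reduction

We turn a gap instance into a dictatorship test and compose it with a unique game, following [12, 18]. A dense solution may occupy a tiny part of the game, so decoding it does not show that the game has large value. We prove instead that it satisfies a constant fraction of the edges *touching that part*. We then delete the part and call the algorithm again. Trevisan [21] uses a similar recursion for Max-Cut, and partial assignments to unique games appear in [1, 20].

Suppose that an algorithm has ratio $\alpha+\epsilon$. Choose $H$ and a feasible $X$ such that $v_0=\mathrm{opt}(H)$ and $v_1=W(X)/N(X)$ satisfy $0<v_0<(\alpha+\epsilon/2)v_1$.

By adding a small multiple of $Y$ and perturbing, we may assume that all data are rational, that $X$ is positive definite, and that (3) holds strictly. By scaling $X$ down, we may also assume that $\sum_ay_{ia}<1/2$ for all $i$ and that $X\succeq yy^{\mathsf T}$, where $y=(y_{ia})$. Fix small rationals $\eta,\zeta,\gamma>0$ with
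$$(\alpha+\epsilon)\big((1-2\zeta)(1-\eta)^2v_1-\gamma\big)-\gamma\ge v_0+2\gamma.\tag{5}$$
Constants below may depend on these choices, but never on the alphabet size $R$.

### 6.2 The test

Let $\nu_i$ be the distribution on $\Sigma_0$ with $\nu_i(a)=y_{ia}$ for $a\in\Sigma$. By (3) and the scaling, each edge $ij$ has a distribution $\nu_{ij}$ on $\Sigma_0^2$ with marginals $\nu_i,\nu_j$ and with $\nu_{ij}(a,b)=X_{ia,jb}$ for $a,b\in\Sigma$.

For $f:(\Sigma_0^R,\nu_i^R)\to[0,1]$, let $\mathsf Tf$ be the average of $f$ when each coordinate is resampled with probability $\eta$. Put $I_k(f)=\mathbb E\,\mathrm{Var}_{x_k}(\mathsf Tf)$. We use the following standard facts [16].

- $I_k$ is convex in $f$, and $I_k(f)\le\mathbb Ef$.
- $\sum_kI_k(f)\le1/\eta$.
- By hypercontractivity, $\|\mathsf Tf\|_2\le(\mathbb Ef)^{1/p}$ for some constant $p<2$.

We also use the invariance principle [15], in its vector-valued form [9].

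**Invariance principle.** *Fix a finitely supported random vector $\xi$, a Lipschitz function $\Psi:\mathbb R^r\to\mathbb R$, and $\eta,\gamma'>0$. There is a $\tau>0$ such that the following holds for every $R$. Let $Q_1,\dots,Q_r$ be polynomials in $R$ independent copies of $\xi$, affine in each copy. Suppose that each has variance at most 1 and all influences at most $\tau$. Suppose also that, for every $D$, its part of degree above $D$ in the centred variables has squared norm at most $(1-\eta)^{2D}$. Then $\mathbb E\,\Psi(Q_1,\dots,Q_r)$ changes by at most $\gamma'$ when $\xi$ is replaced by a Gaussian vector with the same mean and covariance.*

For a family $F$ of functions $F_i:\Sigma_0^R\to\Delta$, one for each vertex of $H$, define
$$W(F)=\sum_{e=ij}w_e\sum_{a,b}P_e(a,b)\mathop{\mathbb E}_{(x,x')\sim\nu_{ij}^R}\big[\mathsf TF_{ia}(x)\,\mathsf TF_{jb}(x')\big].$$
Define $N(F)$ from the masses $m_a(F)=\sum_i\mu_i\mathbb EF_{ia}$.

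**Lemma 7.** *There is a constant $\tau>0$ such that $W(F)\le(v_0+\gamma)N(F)$ whenever $I_k(F_{ia})\le\tau$ for all $i,a,k$.*

*Proof.* The Cauchy–Schwarz inequality, hypercontractivity and (1) give $W(F)=O(N(F)^{2/p})$. Since $2/p>1$, the claim holds whenever $N(F)$ is below some constant $n_0>0$. It remains to prove that $W(F)\le v_0N(F)+\gamma n_0$.

Write $\mathsf TF_{ia}$ as a polynomial $Q_{ia}$ in the indicators $\mathbf 1[x_k=b]$, $b\in\Sigma$, affine in the indicators of each coordinate $k$. Let $g$ be a Gaussian vector indexed by all roles, with mean $y$ and covariance $X-yy^{\mathsf T}$. On each vertex and each edge, $g$ has the same first two moments as the indicators under $\nu_i$ and $\nu_{ij}$.

Evaluate $(Q_{ia})_a$ on the vertex-$i$ entries of $R$ independent copies of $g$. Let $z_i$ be the nearest point of $\Delta$ to the result. This gives a random fractional labelling $z$ of $H$. By Lemma 1 and concavity, $\mathbb E\,W(z)\le v_0N(\mathbb Ez)$.

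The nearest point map is Lipschitz and fixes $\Delta$. Apply the invariance principle to each vertex and each edge. As $\tau\to0$, both $\mathbb E\,W(z)-W(F)$ and $m_a(\mathbb Ez)-m_a(F)$ tend to zero, uniformly in $F$ and $R$. The claim follows because $N$ is uniformly continuous on bounded sets. ∎

### 6.3 The reduction

Take a unique game with no isolated vertices, and let $\lambda$ be the distribution on its vertices proportional to degree. For an edge $uv$, let $x^{uv}$ be the string whose coordinate $\pi_{uv}(k)$ is $x_k$.

We build a weighted instance $G$. Its vertices are triples $(v,i,x)$, of weight $\lambda(v)\mu_i\nu_i^R(x)$. For each edge $e=ij$ of $H$, distribute weight $w_e$ according to this experiment.

1. Draw $u\sim\lambda$ and two independent uniform edges $uv$ and $uv'$.
2. Draw $(x,x')\sim\nu_{ij}^R$. Independently resample each coordinate of each string from its marginal with probability $\eta$.
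3. Output an edge with table $P_e$ from $(v,i,x^{uv})$ to $(v',j,x'^{\,uv'})$.

There are no loops, since $i\ne j$.

**Lemma 8.** *If the game has value at least $1-\zeta$, then $\mathrm{opt}(G)\ge(1-2\zeta)(1-\eta)^2v_1$.*

*Proof.* Let $k$ be an optimal assignment, and label $(v,i,x)$ by $x_{k(v)}$. The masses are those of $X$. With probability at least $(1-2\zeta)(1-\eta)^2$, both game edges are satisfied and coordinate $k(u)$ is resampled in neither string. Conditioned on this, the two labels have distribution $\nu_{ij}$. ∎

**Lemma 9.** *There is a constant $\beta>0$ with the following property. From a fractional labelling $f$ of $G$ with density at least $v_0+2\gamma$, we can find a nonempty set $Z$ of game vertices and an assignment to $Z$ that satisfies at least $\beta\sum_{v\in Z}\deg(v)$ edges inside $Z$. For fixed $R$, this takes polynomial time.*

*Proof.* Write $f_i^v(x)$ for the value of $f$ at $(v,i,x)$. Let $F_i^u(x)$ be the average of $f_i^v(x^{uv})$ over the edges $uv$ at $u$. Then $W(f)=\mathbb E_uW(F^u)$ and $m_a(f)=\mathbb E_um_a(F^u)$.

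Let $U$ be the set of $u$ with $I_k(F^u_{ia})>\tau$ for some $i,a,k$, and fix such a coordinate $k(u)$ for each $u\in U$. By Lemma 7 and concavity,
$$W(f)\le(v_0+\gamma)N(f)+O(\lambda(U)).$$
Hence $N(f)=O(\lambda(U))$, and in particular $U\ne\emptyset$.

We also have $\sum_am_a(f)=O(N(f))$. For $f_\Gamma$ this is immediate. For $d'$, each product in $W(F^u)$ is at most either of its factors, so
$$v_0\sqrt{m_1m_2}\le W(f)=O(\min(m_1,m_2)).$$
Thus $m_1$ and $m_2$ are within a constant factor of each other.

Let $\mathcal L(v)$ be the set of $k$ with $I_k(f^v_{ia})\ge\tau/2$ for some $i,a$. It has constant size. Put $B=\{v:\mathcal L(v)\ne\emptyset\}$. Each $v\in B$ has $\mathbb Ef^v_{ia}\ge\tau/2$ for some $i,a$, so
$$\lambda(B)=O\Big(\sum_am_a(f)\Big)=O(\lambda(U)).$$
Therefore $Z=U\cup B$ satisfies $\lambda(Z)=O(\lambda(U))$.

For $u\in U$, convexity of influences shows that $\pi_{uv}(k(u))\in\mathcal L(v)$ for at least a $\tau/2$ fraction of the edges $uv$. Add $k(u)$ to $\mathcal L(u)$ for each $u\in U$, and give each vertex of $Z$ a random member of its list. The expected fraction of all edges that are satisfied is $\Omega(\lambda(U))=\Omega(\lambda(Z))$. Conditional expectations make the choice deterministic. ∎

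We now decide whether a game with $m$ edges has value at least $1-\zeta/2$ or at most $\beta/3$. Since $\beta$ does not depend on $R$, Statement UG makes this NP-hard for some fixed $R$.

While at least $m/2$ edges remain, do the following.

1. Drop isolated vertices, build $G$ from the remaining game, and remove the weights by Lemma 2. Here $\Lambda=O_R(m)$.
2. Run the assumed algorithm, and convert its output to a fractional labelling of $G$. Reject if its density is below $v_0+2\gamma$.
3. Apply Lemma 9. Fix the assignment on $Z$, and delete $Z$ with all incident edges.

Accept if the loop ends without rejection. There are at most $m$ rounds.

If the original value is at least $1-\zeta/2$, then each game considered has value at least $1-\zeta$. By Lemmas 2 and 8 and inequality (5), we never reject.

Conversely, each round satisfies at least $\beta$ times as many edges as it deletes. The sets $Z$ are disjoint, so their assignments are compatible. Acceptance therefore implies that the value is at least $\beta/2$. This proves the following.

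**Theorem 4.** *Assume UG. Consider $d'$, or $f_\Gamma$ for any fixed $\Gamma$, and let $\alpha$ be its gap. If, for some $\epsilon>0$, a polynomial time algorithm finds a labelling with ratio $\alpha+\epsilon$ on all simple unweighted inputs, then P = NP.*

The threshold of a density problem can be far from that of the corresponding constraint satisfaction problem. In a signed graph, consider disjoint sets $S,T$. Call an edge inside $S\cup T$ *consistent* if it is positive and within a side, or negative and between the sides. When $S\cup T=V$ is required, the number of consistent edges can be approximated within $0.878$ [6].

**Corollary 1.** *For maximizing the number of consistent edges divided by $|S|+|T|$, ratio $1/2$ is achievable in polynomial time. Assuming UG and P $\ne$ NP, no larger constant ratio is achievable.*

*Proof.* Compute a densest subgraph, ignoring the signs [3], and split it greedily so that at least half its edges are consistent. For the hardness, apply Lemma 6 to one vertex of weight 1, joined to $*$ by a positive edge and a negative edge of weight 1. Give one of its roles mass 1. Then $v=1$, $N(X')=1$ and $F=2$, so $\alpha_\Gamma\le1/2$. Apply Theorem 4. ∎

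## 7 Bounds on the Threshold for $d'(G)$

**Lemma 10.** $\alpha'>1/2$.

*Proof.* Lemma 5 gives $\alpha'\ge1/2$. Suppose that equality holds. After scaling, there is a sequence of instances and solutions with $\mathrm{opt}=1$, $N(X)=1$ and $W(X)=2-o(1)$. Put $\omega_e=w_e\min(s_i,t_j)$, so that $W(X)\le\sum_e\omega_e\le2$.

*The two masses of a typical vertex are close.* For $r>0$, let $S=\{s\ge r\}$, $T=\{t\ge r\}$, $I=S\cap T$ and $N_r=\sqrt{\mu(S)\mu(T)}$. When $N_r>0$, put $a=\mu(I)/\mu(S)$ and $b=\mu(I)/\mu(T)$.

The fractional labelling $(\mathbf 1_S-\mathbf 1_I/2,\ \mathbf 1_T-\mathbf 1_I/2)$ has size at most $N_r(1-(a+b)/4)$. Since $w(S\setminus I,T\setminus I)\ge0$, its payoff is at least
$$\tfrac14\big(3w(S,T)-w(I,T)-w(S,I)\big).$$
Lemma 5 gives $w(I,T)\le2N_r\sqrt a$ and $w(S,I)\le2N_r\sqrt b$. So by Lemma 1,
$$3w(S,T)\le N_r\big(6-(1-\sqrt a)^2-(1-\sqrt b)^2\big).$$

The integral over $r$ of the left side is $6-o(1)$, while $\int N_r\,dr\le1$. Hence $\int N_r\,dr=1-o(1)$, and $a,b\to1$ in the measure $N_r\,dr$. It follows that
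$$\sum_i\mu_i\min(s_i,t_i)=\int N_r\sqrt{ab}\,dr=1-o(1).$$
As $m_1m_2=1$, we get $m_1,m_2=1+o(1)$ and $\sum_i\mu_i|s_i-t_i|=o(1)$.

Let $\delta\to0$ sufficiently slowly. Call a vertex *good* if $s_i>0$ and $|s_i-t_i|\le\delta s_i$. Call an edge $ij$ *good* if its ends are good and $X_{i1,j2}\ge(1-\delta)\min(s_i,t_j)$. The other vertices carry mass $o(1)$, so by Lemma 5 their edges carry $o(1)$ of $\omega$. Also $\sum_e\omega_e-W(X)=o(1)$. Thus all but $o(1)$ of $\omega$ lies on good edges.

*Good edges can be made negatively correlated.* Write $X$ as a Gram matrix. For a good vertex $i$, normalize its two vectors, and let $z_i$ be their difference divided by $\sqrt2$.

Consider a good edge $ij$ of spread $K$. By symmetry and scaling, suppose that $s_i=K$ and $t_j=1$. Then (3) gives $X_{i2,j2}\le\delta$, $X_{i2,j1}\ge0$ and $X_{i1,j1}\le\min(K-1,1)+\delta$. Hence
$$\langle z_i,z_j\rangle\le-\frac{\max(2-K,0)}{2\sqrt K}+O(\delta).$$

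For larger spreads we use the masses themselves. The function $\psi(x)=(1-4x^2)e^{-2x^2}$ has a nonnegative Fourier transform, and $\psi(0)=1$. So the good vertices have unit vectors $h_i$ with
$$\langle h_i,h_j\rangle=0.95\,\langle z_i,z_j\rangle+0.05\,\psi(\ln s_i-\ln s_j).$$
Give the other vertices arbitrary unit vectors. On a good edge, $\langle h_i,h_j\rangle\le\chi(K)+O(\delta)$, where
$$\chi(K)=-0.95\,\frac{\max(2-K,0)}{2\sqrt K}+0.05\,\psi(\ln K).$$
For $K\le1.8$ the first term is below $-0.07$, and for $K\ge1.8$ the second is negative. So $\chi<0$ on $[1,\infty)$, and $\chi$ is bounded away from zero on $[1,64]$. By Lemma 5, the edges of spread above 64 have total $\omega$ at most $1/2$.

Let $\xi_i=\pm1$ record the side of $h_i$ with respect to a random hyperplane. Then $\mathbb E\,\xi_i\xi_j=\frac2\pi\arcsin\langle h_i,h_j\rangle$. So for some constant $c>0$,
$$\sum_{e=ij}\omega_e(1-\mathbb E\,\xi_i\xi_j)\ge2+c-o(1).$$
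Now apply Lemma 1 to $(\mathbf 1_S(1+\xi)/2,\ \mathbf 1_T(1-\xi)/2)$, whose expected size is at most $N_r/2$. Averaging over $\xi$ and integrating over $r$ shows that the same sum is at most 2. This is a contradiction. ∎

For the upper bound, let $\Phi$ be the standard normal distribution function. Let $J_\rho(a,b)$ be the probability that two standard normals of correlation $\rho$ lie below $\Phi^{-1}(a)$ and $\Phi^{-1}(b)$ respectively.

**Lemma 11.** *If $0<\rho<1$ and $a+b\le1$, then $J_\rho(a,b)\le\sqrt{ab}\,\arccos(-\rho)/\pi$.*

*Proof.* We may assume $a,b>0$. Write $a=\Phi(z-\delta)$ and $b=\Phi(z+\delta)$, so that $z\le0$. Put $\sigma_1^2=(1+\rho)/2$ and $\sigma_2^2=(1-\rho)/2$. Writing the two normals as $\sigma_1g'\pm\sigma_2g$, with $g,g'$ independent and standard, gives
$$J_\rho(a,b)=\mathbb E\,\Phi\big((z-|\sigma_2g+\delta|)/\sigma_1\big).$$

The function $h(x)=e^{x^2/2\sigma_1^2}\,\Phi((z-|x|)/\sigma_1)$ decreases in $|x|$, because $\Phi'(-u)\ge u\Phi(-u)$ for $u\ge0$. Completing the square,
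$$J_\rho(a,b)=\sigma_1e^{-\delta^2/2}\,\mathbb E\,h(\sigma_1^2\delta+\sigma_1\sigma_2g).$$
The last expectation is largest at $\delta=0$. Also $(\ln\Phi)''\ge-1$, so $\sqrt{ab}\ge e^{-\delta^2/2}\Phi(z)$. It therefore suffices to treat $a=b=\Phi(z)\le1/2$.

The derivative of $J_\rho(a,a)$ in $a$ is $2\Phi(z\sigma_2/\sigma_1)$, which is increasing. Hence $J_\rho(a,a)/a$ is increasing. At $a=1/2$ it equals $\arccos(-\rho)/\pi$. ∎

**Lemma 12.** $\alpha'<\alpha_{GW}$.

*Proof.* Choose $\rho$ so that $v_0=\arccos(-\rho)/\pi$ and $v_1=(1+\rho)/2$ have ratio $\alpha_{GW}$.

*The base instance.* We follow Feige and Schechtman [4]. Partition $\mathbb R^k$ into finitely many cones of positive measure and angular diameter at most $1/k$. These are the vertices, weighted by Gaussian measure. For $i\ne j$, let $w_{ij}$ be the probability that two $(-\rho)$-correlated standard Gaussian vectors fall in cones $i$ and $j$.

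Borell's theorem [2] says that $\rho$-correlated Gaussian vectors fall in given sets of measures $a$ and $b$ with probability at most $J_\rho(a,b)$. Apply it after negating one vector. By Lemma 11, the base instance has optimum at most $v_0$.

Choose a unit vector $z_i$ in cone $i$, and a unit vector $\mathbf e$ orthogonal to $\mathbb R^k$. Give the two roles of $i$ the vectors $(\mathbf e\pm z_i)/2$. This is feasible. Its masses are $m_1=m_2=1/2$, and its payoff tends to $v_1/2$ as $k\to\infty$.

*A second scale.* Fix a large $D$. Add a vertex for each $D$-tuple of base vertices whose vectors $z_i$ have Gram matrix $\succeq I/2$. Its weight is a quarter of the product of the weights of its entries. The total new weight tends to $1/4$ as $k\to\infty$. Join the new vertex to each entry, in both directions, by edges of $2v_0/(3D)$ times its own weight.

Put $y=1/(2D)$. For each tuple, the Gram condition gives a vector $z'$ that has inner product $-y$ with every entry and squared length at most $2Dy^2=y$. Extend it in a new direction to have squared length $y$. Also choose $\mathbf e'$, orthogonal to all the $z_i$ and $z'$, with $\|\mathbf e'\|^2=\langle\mathbf e',\mathbf e\rangle=y$.

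Give the new vertex the vectors $(\mathbf e'\pm z')/2$. The solution remains feasible. The new roles have mass $y/2$, and each new edge earns $y/2$ times its weight. Since $4v_0/3>v_1$, the density of the solution tends to
$$\frac{v_1+(4v_0/3)(y/4)}{1+y/4}=v_1+\Omega(1/D).$$

*The integral optimum.* Consider a disjoint pair $S,T$ of density at least $v_0$. Its size $N$ is at most $5/8$. Put $\lambda=\mu(S)/N$, so that $\mu(T)=N/\lambda$. Each vertex has in-weight and out-weight at most twice its own weight, so $v_0/2\le\lambda\le2/v_0$. Let $a$ and $b$ be the weights of the base parts of $S$ and $T$. The base edges earn at most $v_0\sqrt{ab}\le v_0(a/\lambda+\lambda b)/2$.

A new vertex of $T$ with a fraction $\varphi$ of its entries in $S$ earns $2v_0\varphi/3$ per unit weight. This is at most $v_0\lambda/2$ unless $\varphi>3\lambda/4$. For a tuple of independent entries, $\mathbb E\varphi=a\le5\lambda/8$. Conditioning on one entry lying in $S$ and applying Hoeffding's inequality gives
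$$\mathbb E\big[\varphi\,\mathbf 1[\varphi>3\lambda/4]\big]\le ae^{-\Omega(D)}.$$
The same argument, with $1/\lambda$ and $b$, covers the new vertices of $S$. The total payoff is therefore at most
$$\tfrac{v_0}2\big(\mu(S)/\lambda+\lambda\mu(T)\big)+(a+b)e^{-\Omega(D)}\le\big(v_0+e^{-\Omega(D)}\big)N.$$
The constants do not depend on $k$. Hence $\alpha'\le(v_0+e^{-\Omega(D)})/(v_1+\Omega(1/D))$, which is below $v_0/v_1$ for large $D$. ∎

Lemmas 10 and 12, with Theorems 2 and 4, complete our answer to the question in [3].

**Theorem 5.** *There is a constant $\alpha'$ with $1/2<\alpha'<\alpha_{GW}$ such that, for every $\epsilon>0$:*

1. *disjoint sets of density at least $(\alpha'-\epsilon)\,d'(G)$ can be found in deterministic polynomial time;*
2. *assuming UG and P $\ne$ NP, no polynomial time algorithm always finds disjoint sets of density at least $(\alpha'+\epsilon)\,d'(G)$.*

## 8 Conclusion

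Once selected vertices must choose among roles, one semidefinite relaxation takes the place of the linear programs of [3]. Assuming UG and P $\ne$ NP, its gap is the approximation threshold for $d'$ and for every $f_\Gamma$.

Two questions remain. The first is the numerical value of $\alpha'$, since our arguments separate it from $1/2$ and from $\alpha_{GW}$ only by small constants. The second is whether estimating the optimum has the same threshold as finding a solution. The reduction in Section 6 needs the subgraph returned by the algorithm, so for estimating $d'(G)$ we have only Theorem 1.
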